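# On the Set-Covering Polytope: Sharp thresholds for separating inequalities with small coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saxena [22] showed that it is NP-hard to find the most violated minimal inequality of the set-covering polytope with coefficients in $\{0,1,2,3\}$ and a prescribed support. We determine how large a violation must be before *some* cut with small coefficients can be found in polynomial time.

Suppose that a point $\hat x$ of the linear relaxation satisfies $\alpha\hat x<\theta k$ for an unknown valid inequality $\alpha x\ge k$ with coefficients in $\{0,\dots,k\}$ and known support, where $k\ge3$ is fixed. We find a cut with coefficients and right hand side at most $k$ whenever
$$\theta\le\theta_k=\frac1h+\frac1{h+1}+\dots+\frac1{2h-1},\qquad h=\lceil k/2\rceil .$$
Assuming the Unique Games Conjecture, the task is NP-hard for every larger $\theta$. Thus the threshold for $k=3$ is a violation of exactly $1/2$, and $\theta_k$ tends to $\ln 2$.

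The other results do not use the conjecture. For cuts with right hand side at most $ck$, where $c$ is a positive integer, the best constant that works for all $k$ is $c\ln(1+1/c)$, unless $P=NP$. For $k=3$, an arbitrarily small violation can be detected by a cut with right hand side 6, while doing so with right hand side at most 5 is NP-hard. For $k\ge4$ it is NP-hard with any constant bound. Finally, if the support is not given, finding a cut with bounded right hand side is NP-hard even when a facet with right hand side $k$ is violated by almost the largest possible amount.

*Key words*: Set-covering, facets, separation, integer rounding, residual matrices, hardness of approximation.

# 1 Introduction

Let $A$ be an $m\times n$ matrix of zeros and ones with no zero row. We consider the set-covering problem
$$(SC)\qquad \min\{wx \mid Ax\ge\mathbf 1,\ x\in\{0,1\}^n\}\tag{1.1}$$
and the convex hull $P_I(A)$ of its feasible solutions.

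Balas and Ng [3] described the facets of $P_I(A)$ with coefficients in $\{0,1,2\}$. Sánchez-García, Sobrón and Vitoriano [21] and Saxena [22] treated coefficients in $\{0,1,2,3\}$. A minimal inequality with right hand side 2 is determined by its support. With right hand side 3 this is no longer so, and Saxena showed that the minimal inequalities on a given support correspond to certain independent dominating sets of a *generator hypergraph*. This leads him to separate in two stages: first choose a support, then choose coefficients on it. He proves that finding the most violated inequality in the second stage is NP-hard, and suggests heuristics for both stages ([22], Remark 2.2, Theorem 5.6 and Remark 5.10).

That theorem does not say whether it is hard to find a cut. Indeed, the fractional point in its proof violates the valid inequality $\sum_j x_j\ge2$ as soon as $n\ge5$. This paper determines what can be guaranteed in each of the two stages, when any cut with small coefficients is an acceptable answer.

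Two later lines of work bear on the question. Bienstock and Zuckerberg [5, 6], Mastrolilli [15], and Fiorini, Huynh and Weltge [11] construct, for fixed $k$, extended formulations of polynomial size that imply all valid inequalities with coefficients in $\{0,\dots,k\}$. A point violating such an inequality can therefore be cut off in polynomial time, but with no constant bound on the coefficients of the cut. Our results show that, unless $P=NP$, no method gives such a bound in general.

For the minimum knapsack problem, on the other hand, Faenza et al. [9] and Bienstock and Zuckerberg [6] separate inequalities with small coefficients to within any tolerance $\varepsilon>0$. We show that, unless $P=NP$, set covering admits no such scheme for right hand side 3, even when the support is given.

As we recall it, Pfetsch [19] attributes to joint work with Amaldi the NP-hardness of exact separation of the Balas–Ng inequalities. We know of no earlier result that locates a threshold on the violation for any of these classes.

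*Section 1.1* fixes the notation and states the hardness results that we quote. *Section 1.2* states our theorems.

## 1.1 Definitions and Notations

We keep the notation of [22]. The set of columns of $A$ is $N$, and $P(A)=\{x\mid Ax\ge\mathbf 1,\ \mathbf 0\le x\le\mathbf 1\}$. We identify a row with the set of columns in which it has a one. A *cover* is a subset of $N$ that meets every row. For $\alpha\in\mathbb R^N$ we write $\alpha(C)=\sum_{j\in C}\alpha_j$ and $J_t^\alpha=\{j\mid\alpha_j=t\}$. For a positive integer $q$,
$$\mathcal I_q^A=\{\alpha\in\{0,\dots,q\}^N\mid \alpha x\ge q\text{ is valid for }P_I(A)\}.$$
A vector $\alpha\in\{0,\dots,q\}^N$ belongs to $\mathcal I_q^A$ if and only if $\alpha(C)\ge q$ for every $C\subseteq N\setminus J_0^\alpha$ such that $|C|<q$ and $C\cup J_0^\alpha$ is a cover. For fixed $q$ this can be tested in polynomial time. The *violation* of $\alpha x\ge q$ at $\hat x$ is $q-\alpha\hat x$.

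Fix integers $k\ge2$ and $K\ge1$, and a number $\theta\in(0,1]$. We study the following problem.

> $Cut(k,K,\theta)$. The input is a matrix $A$, a rational point $\hat x\in P(A)$ and a set $J_0\subseteq N$. It is promised that some $\alpha\in\mathcal I_k^A$, called a *witness*, has $J_0^\alpha=J_0$ and $\alpha\hat x<\theta k$. Find $q\le K$ and $\beta\in\mathcal I_q^A$ with $\beta\hat x<q$.

The support of $\beta$ is not restricted. We write $Cut^\star(k,K,\theta)$ for the same problem when $J_0$ is not given and the witness may have any support.

We call either problem *NP-hard* if there is a polynomial-time map from 3SAT formulas to inputs with two properties:

1. If the formula is satisfiable, then a witness exists.
2. If the formula is unsatisfiable, then $\hat x$ satisfies every inequality in $\mathcal I_1^A,\dots,\mathcal I_K^A$.

Since an answer can be checked in polynomial time, a polynomial algorithm for such a problem would give $P=NP$.

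A *vertex cover* of a hypergraph is a set of vertices meeting every edge. An *independent set* is a set of vertices containing no edge. For $s\ge2$, let $Gap(s,\gamma)$ be the following statement.

> For every $\delta>0$ there is a polynomial-time map from 3SAT formulas to $s$-uniform hypergraphs, with non-negative rational vertex weights of sum 1, such that: if the formula is satisfiable, then some vertex cover has weight at most $\gamma+\delta$; otherwise every independent set has weight at most $\delta$.

We use four known results.

**(H1)** $Gap(s,\frac1{s-1})$ holds for every $s\ge3$ (Dinur, Guruswami, Khot and Regev [8]).

**(H2)** $Gap(2,1/\sqrt2)$ holds (Khot, Minzer and Safra [12], completing their work with Dinur and Kindler).

**(H3)** The Unique Games Conjecture implies $Gap(s,1/s)$ for every $s\ge2$ (Khot and Regev [13]).

**(H4)** (Label Cover [1, 2, 20].) For every $\eta>0$ there are a finite set $\Sigma$, with $|\Sigma|\ge2$, and a polynomial-time map from 3SAT formulas to instances of the following kind. An instance is a bipartite graph $(U\cup W,E)$ without isolated vertices, with a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labelling $\ell:U\cup W\to\Sigma$ *satisfies* the edge $e=uw$, where $u\in U$ and $w\in W$, if $\pi_e(\ell(u))=\ell(w)$. If the formula is satisfiable, then some labelling satisfies every edge. Otherwise no labelling satisfies more than $\eta|E|$ edges.

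A proof of the Unique Games Conjecture has been announced in a recent preprint [17], and a direct proof of $Gap(2,1/2)$ in [18]. We keep the conjecture as an explicit hypothesis in the statements that use it.

## 1.2 Main Results

For $k\ge2$ put $h=\lceil k/2\rceil$ and
$$\theta_k=\sum_{s=h}^{2h-1}\frac1s .$$
Thus $\theta_2=1$, $\theta_3=\theta_4=5/6$ and $\theta_5=\theta_6=47/60$, and $\theta_k\to\ln2$.

**Theorem 1.1** *Let $k\ge3$ and $h=\lceil k/2\rceil$.*

1. *$Cut(k,k,\theta_k)$ can be solved in polynomial time.*
2. *Assume the Unique Games Conjecture. Then $Cut(k,K,\theta)$ is NP-hard for every $\theta>\theta_k$ and every $K\le2h+1$, in particular for $K=k$. For $k=3$ it is enough to assume $Gap(2,1/2)$.*

The next theorem measures what is gained by accepting larger coefficients.

**Theorem 1.2** *Let $c$ be a positive integer.*

1. *For every $k\ge2$, $Cut(k,ck,c\ln(1+1/c))$ can be solved in polynomial time.*
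2. *If $\theta>c\ln(1+1/c)$, then $Cut(k,ck,\theta)$ is NP-hard for all sufficiently large multiples $k$ of $c+1$.*

The case $\theta=1$ is exact separation on a prescribed support. Here 3 is the last right hand side for which bounded coefficients suffice.

**Theorem 1.3** *$Cut(2,2,1)$ and $Cut(3,6,1)$ can be solved in polynomial time. $Cut(3,5,1)$ is NP-hard, and so is $Cut(k,K,1)$ for every $k\ge4$ and every $K$.*

The statement about $Cut(2,2,1)$ already follows from [3]. Our last theorem concerns the choice of the support. The support of any $\alpha\in\mathcal I_k^A$ contains a row, so $\alpha\hat x\ge1$ on $P(A)$. No witness therefore exists when $\theta\le1/k$.

**Theorem 1.4** *$Cut^\star(k,K,\theta)$ is NP-hard for every $k\ge2$, every $K$ and every $\theta>1/k$.*

In all the hardness results the witness defines a facet of $P_I(A)$. In Theorems 1.1–1.3 it also has full support. For the class studied in [22], namely $k=3$, the results read as follows, where $\varepsilon>0$ is any small constant.

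| Support of the witness | Its violation exceeds | Right hand side of the cut | Complexity |
|---|---|---|---|
| given | $1/2$ | at most 3 | polynomial |
| given | $1/2-\varepsilon$ | at most 5 | NP-hard, assuming $Gap(2,1/2)$ |
| given | $0$ | at most 5 | NP-hard |
| given | $0$ | 6 | polynomial |
| not given | $2-\varepsilon$ | at most any constant | NP-hard |

*Section 2* gives the algorithm for Theorems 1.1 and 1.2. *Section 3* extends the residual matrices of [22] to hypergraphs and proves the matching lower bounds. *Sections 4* and *5* prove Theorems 1.3 and 1.4.

# 2 A Rounding Procedure for a Prescribed Support

Let $A$, $\hat x$ and $J_0$ be given, and put $T=N\setminus J_0$. We treat the coefficients of the inequality as the variables of a linear program:
$$\begin{array}{lll}\min & a\hat x\\ & a(C)\ge k & \text{for all }C\subseteq T\text{ such that }|C|<k\text{ and }C\cup J_0\text{ is a cover},\\ & 1\le a_j\le k & \text{for }j\in T,\\ & a_j=0&\text{for }j\in J_0.\end{array}\tag{2.1}$$
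For fixed $k$ this program has polynomial size. Every $\alpha\in\mathcal I_k^A$ with $J_0^\alpha=J_0$ is feasible. Conversely, $ax\ge k$ is valid for every feasible $a$, because a cover with at least $k$ columns in $T$ has weight at least $k$ automatically.

We scale an optimal solution and apply integer rounding. Scaling before rounding is a classical device. What matters here is the range of the scale and the average taken over it. Let $c$ be a positive integer.

**Procedure** *RoundIneq*

1. Find an optimal solution $a$ of (2.1).
2. For $u\in[c,c+1]$ define $\beta^u_j=\lceil c^2a_j/u\rceil$ for $j\in N$, and $q^u=\lceil c^2k/u\rceil$.
3. Cut the interval $[c,c+1]$ at those of the points $c^2a_j/i$ and $c^2k/i$, for $j\in T$ and $1\le i\le ck$, that lie inside it. Take the midpoint $u$ of each piece.
4. Output one of the resulting inequalities $\beta^ux\ge q^u$ that is violated by $\hat x$, if there is one.

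For $c=1$ the procedure divides $ax\ge k$ by a number between 1 and 2 and rounds up. Its analysis rests on the function
$$g_c(z)=\int_c^{c+1}\Big\lceil\frac{cz}{u}\Big\rceil\,du\qquad(z>0).$$

**Lemma 2.1** *The following statements hold.*

1. *$g_c(z)\ge cz\ln(1+1/c)$ for all $z>0$.*
2. *$g_c(z)\le z$ for all $z\ge c$.*
3. *$g_1(k)=k\theta_k$ for every integer $k\ge2$.*

**Proof:** Statement 1 follows by dropping the ceiling. For the other two, let $\phi(t)=\min\{1,\max\{0,t\}\}$. For $y>0$, the number $\lceil y\rceil$ is one more than the number of positive integers $j<y$. Also $j<cz/u$ if and only if $u<cz/j$. Hence
$$g_c(z)=1+\sum_{j\ge1}\phi\Big(\frac{cz}{j}-c\Big).\tag{2.2}$$

**Proof of statement 2:** The $j$th term of the sum is 0 for $z\le j$, is linear from $j$ to $z_j=j(c+1)/c$, and is 1 afterwards. So $g_c$ is continuous and piecewise linear, and its slope can decrease only at the points $z_j$. Since $(c-1)(c+1)/c<c<z_c$, the function $g_c(z)-z$ is convex between any two consecutive points of $c,z_c,z_{c+1},\dots$ It suffices to check the inequality at these points.

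At $z=c$, the terms with $j<c$ equal 1 and the others vanish. Thus $g_c(c)=c$.

Now let $j\ge c$ and $r=j/c\ge1$, so that $z_j=j+r$. At $z=z_j$ the first $j$ terms equal 1. For $i\ge1$, the term of index $j+i$ is $\phi\big(\frac{j-ci}{j+i}\big)$. It vanishes if $i>r$, and it is always at most $(j-c)/j=(r-1)/r$. Therefore
$$g_c(z_j)\le1+j+\lfloor r\rfloor\,\frac{r-1}{r}\le j+r=z_j .$$

**Proof of statement 3:** We have $2h-1\le k\le2h$. In (2.2), with $c=1$ and $z=k$, the term of index $j$ equals 1 for $j<h$. It equals $k/j-1$ for $h\le j\le2h-1$, and 0 for $j\ge2h$. The total is $1+(h-1)+k\theta_k-h=k\theta_k$. ■

**Theorem 2.2** *For fixed $k$ and $c$, procedure RoundIneq runs in polynomial time. If the optimal value of (2.1) is less than $g_c(ck)/c$, then it outputs $q\le ck$ and $\beta\in\mathcal I_q^A$ with $\beta\hat x<q$.*

**Proof:** Let $u\in[c,c+1]$. We have $0\le\beta^u_j\le q^u\le ck$. For every cover $C$, the integer $\beta^u(C)$ is at least $c^2a(C)/u\ge c^2k/u$. Hence $\beta^u\in\mathcal I_{q^u}^A$.

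For $j\in T$ we have $ca_j\ge c$. By statement 2 of Lemma 2.1,
$$\int_c^{c+1}(\beta^u\hat x-q^u)\,du=\sum_{j\in T}\hat x_j\,g_c(ca_j)-g_c(ck)\le c\,a\hat x-g_c(ck)<0 .$$
The pair $(\beta^u,q^u)$ is constant on the interior of each piece in step 3. So the integrand is negative at one of the midpoints. There are at most $ck(n+1)+1$ pieces. ■

If a witness exists, then the value of (2.1) is less than $\theta k$. Theorem 2.2, with statement 3 of Lemma 2.1, therefore proves statement 1 of Theorem 1.1. With statement 1 of Lemma 2.1 it proves statement 1 of Theorem 1.2.

**Remark 2.3** The output can be made minimal in polynomial time. Lower positive coefficients by one for as long as the inequality stays valid. This does not decrease the violation, although it may shrink the support.

# 3 Residual Matrices of Hypergraphs

Saxena [22] associates with a graph a matrix in which two columns form a cover exactly when they are adjacent. We extend this construction.

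**Definition 3.1** Let $H$ be a hypergraph on a vertex set $N$ with $|N|\ge k+1$. The *residual matrix* $A^{H,k}$ has column set $N$. It has one row $N\setminus I$ for each independent set $I$ of $H$ with $|I|\le k-1$.

A set $C$ misses the row $N\setminus I$ if and only if $C\subseteq I$. Hence
$$C\text{ is a cover of }A^{H,k}\iff |C|\ge k\ \text{ or }\ C\text{ contains an edge of }H.\tag{3.1}$$
For fixed $k$ the matrix can be written down in polynomial time. The next lemma will show that our witnesses define facets.

**Lemma 3.2** *Let $\alpha\in\mathcal I_k^A$. Let $Z\subseteq J_1^\alpha$ be a set of at least $k+1$ columns, any $k$ of which form a cover. Suppose that each column $j\notin Z\cup J_0^\alpha$ lies in a cover $C\subseteq Z\cup J_0^\alpha\cup\{j\}$ with $\alpha(C)=k$. Then $\alpha x\ge k$ defines a facet of $P_I(A)$.*

**Proof:** Consider the linear span of the incidence vectors of the covers $C$ with $\alpha(C)=k$. Since $|Z|>k$, the $k$-subsets of $Z$ show that it contains the unit vector of each column of $Z$. Adding a column of $J_0^\alpha$ to such a subset gives the unit vector of that column. The hypothesis then gives all remaining unit vectors.

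So $n$ linearly independent points of $P_I(A)$ satisfy $\alpha x=k$. The point $\mathbf 1\in P_I(A)$ does not. ■

The hard instances are disjoint unions of hypergraphs with different edge sizes. On an $s$-uniform part, a small vertex cover yields coefficients whose weighted average is close to $k/s$. If there is no large independent set, an inequality with right hand side $q$ must instead pay $\lceil q/s\rceil$ almost everywhere. We shall choose the sizes $s$ so that this loss excludes all admissible values of $q$ at once.

**Lemma 3.3** *Let $k\ge3$, let $c$ be a positive integer and let $\emptyset\ne S\subseteq\{2,\dots,k\}$. Suppose that $Gap(s,\gamma_s)$ holds for each $s\in S$, and let*
$$\lambda>c\sum_{s\in S}\big(1+(k-s)\gamma_s\big).$$
*There is a polynomial-time map from 3SAT formulas to pairs $(A,\hat x)$ with the following properties.*

1. *$\hat x\in P(A)$, and $\hat x$ satisfies every inequality in $\mathcal I_q^A$ for $q\le c|S|$.*
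2. *If the formula is satisfiable, then some facet-defining $\alpha\in\mathcal I_k^A$ has $J_0^\alpha=\emptyset$ and $\alpha\hat x<\lambda$.*
3. *If the formula is unsatisfiable, then $\beta\hat x\ge c\sum_{s\in S}\lceil q/s\rceil$ for all $q\ge1$ and all $\beta\in\mathcal I_q^A$.*

**Proof:** Choose a rational $\delta>0$ with $c\delta<1-\delta$ and
$$\frac{c}{1-\delta}\sum_{s\in S}\big(1+(k-s)(\gamma_s+\delta)\big)<\lambda .\tag{3.2}$$
For each $s\in S$, apply $Gap(s,\gamma_s)$ with this $\delta$ to the given formula. We obtain a hypergraph $H_s$ on a set $V_s$, with weights $w_s$. Replace $H_s$ by $\lceil k/\delta\rceil$ disjoint copies that share the weight equally. This preserves both alternatives, and now every vertex has weight at most $\delta/k$.

Let $H$ be the disjoint union of the $H_s$ and a set $D$ of $k+1$ isolated vertices. Put $A=A^{H,k}$ and
$$\hat x_j=\frac{c\,w_s(j)}{1-\delta}\quad(j\in V_s),\qquad \hat x_j=0\quad(j\in D).$$

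**Proof of statement 1:** The choice of $\delta$ gives $\mathbf 0\le\hat x\le\mathbf 1$. By (3.1), any $\beta\in\mathcal I_q^A$ has at most $k-1$ zero coefficients. Therefore
$$\beta\hat x\ge\frac{c(|S|-\delta)}{1-\delta}\ge c|S| .$$
The rows of $A$ belong to $\mathcal I_1^A$, so in particular $\hat x\in P(A)$.

**Proof of statement 2:** Let $C_s$ be an inclusion-wise minimal vertex cover of $H_s$ with weight at most $\gamma_s+\delta$. Put $\alpha_j=k-s+1$ for $j\in C_s$, and $\alpha_j=1$ for all other columns. Every edge $e$ of $H_s$ meets $C_s$, so
$$\alpha(e)\ge(k-s+1)+(s-1)=k .$$
By (3.1), $\alpha\in\mathcal I_k^A$. By (3.2), $\alpha\hat x<\lambda$.

By minimality, each $j\in C_s$ lies in an edge $e$ of $H_s$ with $e\cap C_s=\{j\}$, and this edge has $\alpha(e)=k$. Lemma 3.2 now applies with $Z=J_1^\alpha\supseteq D$.

**Proof of statement 3:** Every edge of $H_s$ is a cover. So the set $\{j\in V_s\mid\beta_j<q/s\}$ is independent in $H_s$, and it has weight at most $\delta$. On the rest of $V_s$ we have $\beta_j\ge\lceil q/s\rceil$. Thus $V_s$ contributes at least $c\lceil q/s\rceil$ to $\beta\hat x$. ■

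It remains to choose $S$.

**Lemma 3.4** *The following statements hold.*

1. *If $h\ge2$, then $\sum_{s=h}^{2h-1}\lceil q/s\rceil\ge q$ for all integers $1\le q\le2h+1$.*
2. *If $k=(c+1)p$ for positive integers $c$ and $p$, then $c\sum_{s=cp}^{k-1}\lceil q/s\rceil\ge q$ for all integers $1\le q\le ck$.*

**Proof of statement 1:** There are $h$ terms, each at least 1. This settles $q\le h$. If $h<q\le2h$, then the $q-h$ terms with $s<q$ are at least 2. If $q=2h+1$, then all terms are at least 2, and the term with $s=h$ equals 3.

**Proof of statement 2:** Let $i=\lceil q/k\rceil$, so that $1\le i\le c$. There are $p$ terms, each at least $i$. This settles the case $q\le icp$.

Otherwise $cp<q/i\le k$. At least $q/i-cp$ of the indices then satisfy $s<q/i$, and the corresponding terms are at least $i+1$. The left hand side is therefore at least
$$c\Big(ip+\frac qi-cp\Big)=icp+\frac ci\,(q-icp)\ge q .\qquad■$$

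**Proof of Theorem 1.1, statement 2:** Take $c=1$ and $S=\{h,\dots,2h-1\}\subseteq\{2,\dots,k\}$. By (H3) we may take $\gamma_s=1/s$. Then $1+(k-s)\gamma_s=k/s$, and these numbers sum to $k\theta_k$. Apply Lemma 3.3 with $\lambda=\theta k$, and put $J_0=\emptyset$.

A satisfiable formula yields a witness. For an unsatisfiable formula, statement 1 of Lemma 3.4 shows that $\hat x$ satisfies all inequalities in $\mathcal I_q^A$ for $q\le2h+1$.

For $k=3$ we have $S=\{2,3\}$. The number $\gamma_3$ is multiplied by $k-3=0$, so (H1) suffices for $s=3$. Only $Gap(2,1/2)$ has to be assumed. ■

**Proof of Theorem 1.2, statement 2:** Let $k=(c+1)p$ with $cp\ge3$, and take $S=\{cp,\dots,k-1\}$. By (H1) we may take $\gamma_s=1/(s-1)$. As $p\to\infty$,
$$\frac ck\sum_{s\in S}\big(1+(k-s)\gamma_s\big)=\frac{c(k-1)}{k}\sum_{s=cp}^{(c+1)p-1}\frac1{s-1}\ \longrightarrow\ c\ln\Big(1+\frac1c\Big).$$
For large $p$ we can thus apply Lemma 3.3 with $\lambda=\theta k$. Statement 2 of Lemma 3.4 completes the proof. ■

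**Remark 3.5** Remark 5.10 of [22] recommends separating the inequalities with coefficients in $\{0,1,2\}$ first. This does not move the threshold. For $k=3$ our instances have $c|S|=2$, so $\hat x$ satisfies all those inequalities already, whether or not the formula is satisfiable.

We illustrate the construction for $k=3$. Let $H$ consist of a complete graph on a set $V_2$ of $p\ge3$ vertices, together with a set $V_3$ of $p$ isolated vertices. Let $A=A^{H,3}$, and let $\hat x_j=1/(p-2)$ for all $j$.

If $\beta\in\mathcal I_q^A$, then at most one column of $V_2$ has $\beta_j<q/2$, and at most two columns of $V_3$ have $\beta_j<q/3$. Hence
$$\beta\hat x\ge\lceil q/2\rceil+\lceil q/3\rceil ,$$
which is at least $q$ for $q\le5$. Yet the valid inequality
$$3x(V_2)+2x(V_3)\ge6$$
has left hand side $5p/(p-2)$ at $\hat x$, so it cuts off $\hat x$ when $p\ge13$. For $J_0=\emptyset$ the value of (2.1) is $5p/(2p-4)$, which tends to $5/2$. Thus no method of rounding (2.1) can improve the constant $5/2$ in Theorem 2.2, whatever its running time.

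The same instances give the exact approximation ratio for optimising over the inequalities with right hand side $k$ and a prescribed support.

**Corollary 3.6** *Let $k\ge3$ be fixed. Given $A$, $J_0$ and $\hat x\in P(A)$, the minimum of $\alpha\hat x$ over all $\alpha\in\mathcal I_k^A$ with $J_0^\alpha=J_0$, when such $\alpha$ exist, can be approximated within a factor $2-2/k$ in polynomial time. Assuming the Unique Games Conjecture, every smaller constant factor is NP-hard.*

**Proof:** Let $a$ solve (2.1). Put $\beta_j=\lfloor(k-1)a_j/k\rfloor+1$ for $j\in T$, and $\beta_j=0$ for $j\in J_0$. This is a rounding of the type used by Fekete and Schepers [10].

Every cover $C$ meets $T$, so $\beta(C)>(k-1)a(C)/k\ge k-1$. Hence $\beta\in\mathcal I_k^A$ and $J_0^\beta=J_0$. If $\beta_j=1$, then $\beta_j\le a_j$. If $\beta_j\ge2$, then $(k-1)a_j/k\ge1$, and so $\beta_j\le2(k-1)a_j/k$. This proves the first claim.

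For the second, apply Lemma 3.3 with $c=1$, $S=\{k-1\}$ and $\gamma_{k-1}=1/(k-1)$. For any fixed $\varepsilon>0$, the minimum is less than $k/(k-1)+\varepsilon$ in the satisfiable case. It is at least 2 in the unsatisfiable case. ■

# 4 Exact Separation on a Prescribed Support

In this section we prove Theorem 1.3. Since $g_1(2)=2$, Theorem 2.2 solves $Cut(2,2,1)$.

For $k=3$ apply Lemma 3.3 with $c=1$ and $S=\{2,3\}$, using (H1) and (H2). Any $\lambda>2+1/\sqrt2$ is allowed, and in particular $\lambda=3$. By statement 1 of Lemma 3.4, $Cut(3,5,1)$ is NP-hard.

The next proposition solves $Cut(3,6,1)$. Its proof is the familiar half-integrality argument for vertex packing [16].

**Proposition 4.1** *Let $k=3$, and let $a$ be an optimal vertex of (2.1). Then $2a\in\mathcal I_6^A$, its coefficients lie in $\{0,2,3,4,6\}$, and $(2a)\hat x-6\le2(\alpha\hat x-3)$ for every $\alpha\in\mathcal I_3^A$ with $J_0^\alpha=J_0$.*

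**Proof:** Apart from the bounds, the constraints of (2.1) have the form $a_j\ge3$ or $a_i+a_j\ge3$. Let $F$ be the set of $j\in T$ with $a_j\notin\{1,\frac32,2,3\}$. No constraint on a single variable of $F$ is tight. If $a_i+a_j=3$ with $i\in F$ and $j\in T$, then $j\in F$, and $a_i$ and $a_j$ lie on opposite sides of $3/2$.

Define $d_j$ to be the sign of $a_j-3/2$ for $j\in F$, and 0 for the other columns. Both $a+\varepsilon d$ and $a-\varepsilon d$ are feasible for small $\varepsilon>0$. As $a$ is a vertex, $F$ is empty. The remaining claims follow from the validity of $ax\ge3$ and the optimality of $a$. ■

For $k\ge4$ the program (2.1) has constraints with three terms, and these can express arbitrary instances of Label Cover. The next lemma uses a standard idea from promise constraint satisfaction (see [4]): a solution with bounded denominators yields short lists of labels.

**Lemma 4.2** *For every $K$ there is a polynomial-time map from 3SAT formulas to systems of equations $y(F)=1$, with $1\le|F|\le3$, that has the following properties. If the formula is satisfiable, the system has a $0/1$ solution. Otherwise it has no solution $y\ge\mathbf 0$ such that $qy$ is integral for some positive integer $q\le K$.*

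**Proof:** Apply (H4) with $\eta<1/K$. Introduce a variable $y_{v,a}$ for each vertex $v$ and label $a$. For each vertex $v$, each edge $e=uw$ and each $b\in\Sigma$, impose
$$\sum_{a\in\Sigma}y_{v,a}=1,\qquad\sum_{a\in\pi_e^{-1}(b)}y_{u,a}+\sum_{b'\ne b}y_{w,b'}=1 .$$
A labelling that satisfies all edges gives a $0/1$ solution.

Conversely, let $y\ge\mathbf 0$ be a solution with $qy$ integral and $q\le K$. Label the vertices independently, giving $v$ the label $a$ with probability $y_{v,a}$. The equations say that $\pi_e(\ell(u))=b$ has probability $y_{w,b}$. Every non-zero $y_{w,b}$ is at least $1/q$. So $e$ is satisfied with probability
$$\sum_b y_{w,b}^2\ge\frac1q>\eta ,$$
and the formula is satisfiable.

Finally, replace any equation $y_1+y_2+y(F')=1$ with $|F'|\ge2$ by
$$y_1+y_2+z=1,\qquad z+z'=1,\qquad z'+y(F')=1,$$
where $z$ and $z'$ are new variables. Repeat until all equations have at most three terms. Every $0/1$ solution of the old system extends to a $0/1$ solution of the new one. Every solution of the new system restricts to a solution of the old one. ■

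**Theorem 4.3** *$Cut(k,K,1)$ is NP-hard for all $k\ge4$ and $K\ge1$, even when the witness defines a facet and has full support.*

**Proof:** Take the system of Lemma 4.2, in which every variable occurs in some equation. Let $N$ consist of the variables and a set $D$ of $k+1$ further columns. For each equation $y(F)=1$, extend $F$ by columns of $D$ to a set $e_F$ of size $k-1$. Let $H$ be the hypergraph with these edges, and put $A=A^{H,k}$ and $J_0=\emptyset$.

Let $\mathcal C$ consist of the edges of $H$ and the $k$-subsets of $D$, and let $L=|\mathcal C|$. All members of $\mathcal C$ are covers. Let $x^0$ be the average of their incidence vectors, and put
$$\hat x=\frac{KL}{KL+1}\,x^0 .$$

**Claim 4.4** *Let $q\le K$ and $\beta\in\mathcal I_q^A$. Then $\beta\hat x<q$ if and only if $\beta(C)=q$ for all $C\in\mathcal C$. In that case $\beta_j=q/k$ for $j\in D$, and $\beta_j\ge q/k$ for all $j$.*

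**Proof:** If all these equalities hold, then $\beta x^0=q$, and so $\beta\hat x<q$. If one fails, integrality gives $\beta x^0\ge q+1/L$. Then
$$\beta\hat x\ge\frac{qKL+K}{KL+1}\ge q .$$
Now suppose that the equalities hold. All $k$-subsets of $D$ have weight $q$, so $\beta_j=q/k$ on $D$. Any other column forms a cover together with $k-1$ columns of $D$, so its coefficient is at least $q/k$. ■

A row of $A$ is a member of $\mathcal I_1^A$ with no coefficient equal to $1/k$. By the claim, $\hat x$ satisfies it. Hence $\hat x\in P(A)$.

Suppose that the formula is satisfiable. Extend a $0/1$ solution $y$ by zeros on $D$, and put $\alpha=\mathbf 1+y$. Then $\alpha(C)=k$ for all $C\in\mathcal C$. Hence $\alpha\in\mathcal I_k^A$ by (3.1), and $\alpha\hat x<\alpha x^0=k$. A column with coefficient 2 lies in an edge $e_F$ whose other columns have coefficient 1. By Lemma 3.2 with $Z=J_1^\alpha$, the inequality defines a facet.

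Conversely, suppose that $\beta\in\mathcal I_q^A$ is violated by $\hat x$, where $q\le K$. Put $y=(k/q)\beta-\mathbf 1$. By the claim, $y$ is non-negative and vanishes on $D$. For each equation,
$$y(F)=y(e_F)=k-(k-1)=1 .$$
Since $qy$ is integral, Lemma 4.2 shows that the formula is satisfiable. ■

This completes the proof of Theorem 1.3.

# 5 Separation without a Prescribed Support

We now turn to the first stage of the scheme in [22], the choice of $J_0$. The decoding argument below is the usual one for minimisation versions of Label Cover [7, 14]. We build the matrix so that a column with coefficient below the right hand side forces a consistent pair of labels into the support.

**Proof of Theorem 1.4:** Choose a rational $\delta\in(0,1/2]$ such that
$$\frac1{1-\delta}+(k-1)\delta<\theta k .\tag{5.1}$$
This is possible because $\theta k>1$. Put $B=4K/\delta^2$, and apply (H4) with $\eta=\delta/(2B^2)$. By taking disjoint copies we may assume that $|E|\ge k/\delta$.

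The columns of $A$ are the edges $e\in E$ and the pairs $(v,a)$ consisting of a vertex and a label. There is one row for each set $F\subseteq E$ with $|F|\le k-1$ and each choice of labels $a_e\in\Sigma$ for $e\in F$. This row is
$$(E\setminus F)\ \cup\ \bigcup_{e=uw\in F}\{(u,a_e),\,(w,\pi_e(a_e))\}.\tag{5.2}$$
In particular $E$ itself is a row, and the number of rows is polynomial. With $d(v)$ denoting the degree of $v$, put
$$\hat x_e=\frac1{(1-\delta)|E|},\qquad \hat x_{(v,a)}=\frac{\delta\,d(v)}{2|E|}.$$
These numbers lie in $[0,1]$. Every row contains at least $(1-\delta)|E|$ edges, so $\hat x\in P(A)$.

**Claim 5.1** *If the formula is satisfiable, then some facet-defining $\alpha\in\mathcal I_k^A$ has $\alpha\hat x<\theta k$.*

**Proof:** Let $\ell$ satisfy every edge. Give coefficient 1 to each edge, coefficient $k-1$ to each column $(v,\ell(v))$, and coefficient 0 to all other columns. Then $\alpha\hat x$ equals the left hand side of (5.1).

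Let $C$ be a cover, and put $F=C\cap E$. Since $E$ is a row, $F$ is non-empty. If $|F|\ge k$, then $\alpha(C)\ge k$. Otherwise consider the row (5.2) for this $F$, with $a_e=\ell(u)$ for each $e=uw\in F$. The cover $C$ must meet this row in a column $(v,\ell(v))$. So again $\alpha(C)\ge1+(k-1)=k$, and the inequality is valid.

Any $k$ edges form a cover. Let $j=(v,\ell(v))$, and let $e$ be an edge at $v$. A row that misses $e$ contains some column $(v,a)$, which either equals $j$ or lies in $J_0^\alpha$. Hence $\{e,j\}\cup J_0^\alpha$ is a cover of weight $k$. Lemma 3.2 applies with $Z=E$. ■

**Claim 5.2** *If the formula is unsatisfiable, then $\beta\hat x\ge q$ for all $q\le K$ and all $\beta\in\mathcal I_q^A$.*

**Proof:** Suppose that $\beta\hat x<q$. For each vertex $v$ let $L_v=\{a\mid\beta_{(v,a)}>0\}$. Then
$$\frac{\delta}{2|E|}\sum_{uw\in E}\big(|L_u|+|L_w|\big)=\sum_v\sum_{a\in L_v}\hat x_{(v,a)}\le\beta\hat x<K .$$
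So at most $\delta|E|/2$ edges have $|L_u|+|L_w|>B$.

Call $e=uw$ *consistent* if $\pi_e(a)\in L_w$ for some $a\in L_u$. Label each vertex $v$ independently and uniformly from $L_v$, or arbitrarily if $L_v$ is empty. A consistent edge with $|L_u|+|L_w|\le B$ is satisfied with probability at least $1/B^2$. By (H4) there are at most $B^2\eta|E|=\delta|E|/2$ such edges. In total, at most $\delta|E|$ edges are consistent.

Let $e=uw$ be an edge that is not consistent. A row that misses $e$ contains both $(u,a)$ and $(w,\pi_e(a))$ for some $a$, and one of these two columns lies in $J_0^\beta$. Hence $\{e\}\cup J_0^\beta$ is a cover, which forces $\beta_e\ge q$.

There are at least $(1-\delta)|E|$ such edges. Together they contribute at least $q$ to $\beta\hat x$, a contradiction. ■

The two claims prove the theorem. ■

**Remark 5.3** Unless $P=NP$, no polynomial-time rule for choosing $J_0$ in the procedure *GenIneq* of [22] is guaranteed to lead to a cut. This holds even if a facet with coefficients in $\{0,1,2,3\}$ is violated by more than $2-\varepsilon$, the largest conceivable violation being 2. Once the support of such a facet is known, Theorem 2.2 finds a cut whenever the violation exceeds $1/2$.
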